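# Approximability of Reliable Paths and Cuts in Correlated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link delays in real networks are random and correlated, and a route is useful only if it is likely to meet its deadline. Approximation schemes for finding such a route are known for independent link weights. We ask what remains possible when nonnegative weights are arbitrarily dependent and their joint distribution is given by samples.

For paths, the answer depends only on the marginal distributions. Call a class of marginals, each scaled to mean one, *tame* if it is uniformly integrable and puts uniformly little mass near zero. For every tame class and every fixed $\varepsilon>0$, we find in polynomial time a path whose on-time probability is within $\varepsilon$ of the optimum, with the deadline relaxed by a factor $1+\varepsilon$. For every other effectively given class, this is impossible under the randomized Exponential Time Hypothesis. For jointly log-concave weights on $L$ links and a fixed reliability $p>1/2$, we approximate the least attainable deadline within $1+\varepsilon$ in time $L^{\tilde O(1/\varepsilon^2)}$, and this exponent is nearly optimal under the same hypothesis.

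Cuts behave differently. For jointly log-concave weights and fixed $p>1-1/e$, a conventional min-cut on the mean weights has the best approximation ratio achievable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This last result uses recent preprints on the hardness of Uniform Sparsest Cut, or alternatively the Small-Set Expansion Hypothesis.

## I. Introduction

Finding a path that meets a deadline with high probability is a basic problem in communication and transportation networks [2]. For independent link weights it has an approximation scheme, whatever their distributions are [3]. However, links share traffic, ducts and weather, so their weights are seldom independent.

Yang, Trajanovski and Kuipers [1] asked which correlations leave the shortest path and min-cut problems tractable. They showed that both are inapproximable when correlated links may have an arbitrary joint cost. They also introduced a log-concave stochastic model, in which one seeks the cheapest path or cut whose cost is realized with a prescribed probability. Their programs for this model give each link its own budget. Meeting all these budgets is sufficient, but not necessary, for meeting their sum.

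We study the total weight of the path or cut directly, with no restriction on which links are correlated, how strongly, or with what sign. The main results are the following.

- **A dichotomy for paths.** If the marginals come from a tame class, the most reliable path problem has an approximation scheme under every dependence structure. For an effective class that is not tame, it has none under the randomized Exponential Time Hypothesis (rETH). See Theorems 1 and 4.
- **A short list that nearly dominates all paths.** For uniformly integrable normalized marginals and fixed accuracy, we compute polynomially many paths such that every path is matched by one of them, up to a small fraction of its mean weight, on all but a small fraction of outcomes. See Theorem 3.
- **The exponent for log-concave weights.** For jointly log-concave weights and fixed $p>1/2$, we meet the reliability $p$ exactly and lose a factor $1+\varepsilon$ in cost. Under rETH, the best exponent of the running time is $\varepsilon^{-2\pm o(1)}$. See Theorems 2 and 5.
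- **The threshold for cuts.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the hardness result quoted as Fact 2. Then any single effective non-constant marginal rules out an approximation scheme for cuts. For jointly log-concave weights and fixed $p>1-1/e$, we determine the optimal approximation ratio. See Theorems 6 and 7.

Section II defines the models. Sections III and IV treat paths and cuts, respectively. Section V discusses earlier work and the origin of our tools, and Section VI concludes.

## II. Correlated Link Weight Models

### A. General Stochastic Model

Let $G(\mathcal N,\mathcal L)$ be a directed network with $N$ nodes, none isolated, and $L\ge2$ links. Parallel links are allowed. Paths are simple, and the destination $t$ is reachable from the source $s$.

Each link $l$ has a random weight $W(l)\ge0$ with a known mean $w(l)\in(0,\infty)$. For a set $A$ of links, $W(A)$ and $w(A)$ denote the sums over $A$. We write
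$$\mathrm{rel}(A,D)=\Pr[W(A)\le D],\qquad Q_p(Y)=\min\{x:\Pr[Y\le x]\ge p\},\qquad x_+=\max(x,0).$$

An algorithm may draw independent samples of the whole weight vector, and it must succeed with probability at least $2/3$. Our upper bounds count arithmetic operations. Our lower bounds concern randomized Turing machines, which read samples to a requested precision.

The *shape* of link $l$ is the distribution of $W(l)/w(l)$. Let $\mathcal F$ be a class of distributions on $[0,\infty)$ with mean one. An *$\mathcal F$-network* is a network in which every link has its shape in $\mathcal F$. The dependence between links is unrestricted.

**Definition 1.** The class $\mathcal F$ is *tame* if both of the following hold:
$$\mathrm{up}(B):=\sup_{F\in\mathcal F}\mathbb E_{X\sim F}(X-B)_+\to0\quad\text{as }B\to\infty,$$
$$\mathrm{low}(\eta):=\sup_{F\in\mathcal F}\Pr_{X\sim F}[X\le\eta]\to0\quad\text{as }\eta\to0.$$

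For example, every finite class without an atom at zero is tame. So are the lognormal shapes of bounded variance, and the Gamma and Weibull shapes whose shape parameter is bounded away from zero. On/off weights are not tame, and neither are Pareto shapes whose tail index approaches one.

A class is *effective* if it can be enumerated as $F_1,F_2,\dots$ so that one algorithm evaluates the quantile function $F_j^{-1}$ at any $b$-bit point of $(0,1)$, within $2^{-b}$, in time $f(j)\,b^{O(1)}$ for a computable $f$. Only our reductions need this condition, in order to find and sample shapes.

### B. Log-Concave Model

In the *log-concave model*, the joint distribution of the weights is log-concave, possibly supported on an affine subspace. Log-concavity is preserved by products and affine maps [4], so every $W(A)$ is log-concave. The joint CDF is log-concave as well. Hence this is a special case of the stochastic model of [1], and our lower bounds also hold there.

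We collect some standard facts.

**Lemma 1.** *Let $Y\ge0$ be log-concave with mean one, and let $S(x)=\Pr[Y>x]$.*

*(a) $S(cx)\le S(x)^c$ for $c\ge1$ and $x\ge0$.*

*(b) $\mathbb E(Y-B)_+\le3\cdot2^{-B/2}$ for $B\ge2$, and $\Pr[Y\le\eta]\le\eta/(1-\eta)$ for $0<\eta<1$. In particular, the class of all log-concave shapes is tame.*

*(c) $Q_p(Y)\ge1/2$ for $p\ge1/2$, and $Q_p(Y)\ge1$ for $p>1-1/e$. Moreover, $Q_p(Y)\le\frac1p\ln\frac1{1-p}$ for $0<p<1$.*

*Proof.* The claims are immediate if $Y$ is constant. Otherwise $Y$ has a density, and $\kappa=-\ln S$ is convex with $\kappa(0)=0$. This gives (a).

Markov's inequality gives $S(2)\le1/2$, so $S(x)\le2^{-x/2}$ for $x\ge2$. Integrating yields the first bound in (b). If $\kappa(x)>0$, then (a) also gives
$$1=\int_0^\infty S(y)\,dy\le x+xS(x)/\kappa(x).$$
Taking $x=\eta$ shows that $\Pr[Y\le\eta]\le\kappa(\eta)\le\eta/(1-\eta)$. Taking $x=Q_{1/2}(Y)$ shows that $1\le2Q_{1/2}(Y)$.

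The variable $\kappa(Y)$ is exponential with mean one. Jensen's inequality gives $\kappa(1)\le1$, that is, $\Pr[Y\le1]\le1-1/e$. Finally, let $x=Q_p(Y)$. By (a), $S(y)\ge(1-p)^{y/x}$ on $[0,x]$, and integrating gives $1\ge xp/\ln\frac1{1-p}$. ∎

## III. Reliable Paths in Correlated Networks

### A. Problem Definitions and Hardness

**Definition 2.** In the *Most Reliable Path* (MRP) problem, we are given a deadline $D>0$ and seek an $s$–$t$ path maximizing $\mathrm{rel}(\cdot,D)$. A path $\psi$ is an *$\varepsilon$-solution* if
$$\mathrm{rel}(\psi,(1+\varepsilon)D)\ge\max_{\psi^*}\mathrm{rel}(\psi^*,D)-\varepsilon .$$
An *approximation scheme* finds an $\varepsilon$-solution in polynomial time for every fixed $\varepsilon>0$.

This is the guarantee obtained in [3] for independent weights.

**Definition 3.** In the *Minimum Quantile Path* (MQP) problem, we are given $p\in(0,1)$ and seek an $s$–$t$ path $\psi$ minimizing $Q_p(W(\psi))$.

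MQP is the stochastic shortest path problem of [1], with the probability constraint placed on the total cost.

Our lower bounds for paths assume rETH, which says that randomized algorithms need exponential time, in the number of variables, for 3SAT. A 2-CSP instance has variables over an alphabet of size $M$ and $K$ constraints. Each constraint lists the allowed pairs of values for two distinct variables.

**Fact 1** (Guruswami, Lin, Ren, Sun and Wu [5, Theorem 1.2]). *Assume rETH. There is a constant $\gamma\in(0,1)$ with the following property. For every $c\in(0,1)$ and computable $f$, no algorithm running in time $f(K)M^{O(K^{1-c})}$ can take a satisfiable 2-CSP instance and find an assignment violating fewer than $\gamma K$ constraints.*

The result is stated in [5] under ETH. Its reduction is deterministic, so it applies to randomized algorithms under rETH.

Both of our reductions use the same series-parallel network. Discard variables that occur in no constraint. An *incidence* is a constraint together with one of its two variables, so there are $2K$ incidences. The network is a series of stages. Each stage consists of parallel branches, and each branch is a chain of *units*.

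1. Each variable has a stage with one branch for every value $a$. This branch contains a unit marked $(i,a,+)$ for every incidence $i$ of the variable.
2. Each constraint, with incidences $i$ and $i'$, has a stage with one branch for every allowed pair $(a,a')$. This branch contains two units, marked $(i,a,-)$ and $(i',a',-)$.

There are $O(KM^2)$ units, and every $s$–$t$ path uses exactly $4K$ of them. For each incidence $i$, a path uses one unit $(i,a,+)$ and one unit $(i,a',-)$. We call $i$ *broken* if $a\ne a'$.

A satisfying assignment gives a path with no broken incidence, which we call *perfect*. Conversely, a path with $b$ broken incidences chooses in its variable stages an assignment violating at most $b$ constraints. We call a path *bad* if $b\ge\gamma K$. Thus finding a path that is not bad solves the problem in Fact 1.

**Theorem 1.** *Let $\mathcal F$ be effective and not tame, and assume rETH. There is an $\varepsilon>0$ for which no polynomial-time algorithm finds an $\varepsilon$-solution of MRP, even on series-parallel $\mathcal F$-networks.*

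*Proof.* The functions $\mathrm{up}$ and $\mathrm{low}$ are monotone. Hence there is a dyadic $\theta\in(0,1)$ such that either $\mathrm{up}(B)>\theta$ for all $B$, or $\mathrm{low}(\eta)>\theta$ for all $\eta>0$. Put $\varepsilon=\gamma\theta/32$. Take a satisfiable 2-CSP instance. We may assume $K\ge1/\theta$, since otherwise exhaustive search takes polynomial time.

In each case we will choose a shape $F\in\mathcal F$ and give the units random states, *high* or *low*. Every unit will be high with the same probability $\pi$.

Replace each unit by a chain of $m$ links. Given the states, the links receive independent weights $F^{-1}(U)/m$. Here $U$ is uniform on $(1-\pi,1)$ in a high unit and uniform on $(0,1-\pi)$ in a low unit. Unconditionally $U$ is uniform on $(0,1)$, so every link has shape $F$.

Let $h$ and $g$ be the expected weights of a high and a low unit. Then
$$\pi h+(1-\pi)g=1,\qquad 0\le g\le1\le h .$$
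The *nominal weight* of a path counts $h$ for each high unit and $g$ for each low unit. By the weak law of large numbers, we can choose $m$, independently of $M$, so that every fixed path is within $1/8$ of its nominal weight with probability at least $1-\varepsilon$.

To define the states, draw a uniformly random incidence $i^*$. Independently, draw a uniform sign $\sigma_a\in\{+,-\}$ for each alphabet value $a$.

**Upper Tail.** Suppose $\mathrm{up}(B)>\theta$ for all $B$. Choose $F$ with $\mathbb E(X-4K)_+>\theta$ for $X\sim F$. A unit $(i,a,\sigma)$ is high exactly when $i=i^*$ and $\sigma_a=\sigma$. Thus $\pi=1/(4K)$.

Markov's inequality gives $\Pr[X>4K]\le\pi$. Therefore $\pi h\ge\mathbb E[X\mathbf 1_{X>4K}]>\theta$, and $h-g>4K\theta-1$. Set $D=4K+1$.

A perfect path always has exactly one high unit. Its nominal weight is $h+(4K-1)g=4K$, so its reliability at $D$ is at least $1-\varepsilon$.

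A bad path has two high units with probability at least $\frac{\gamma K}{2K}\cdot\frac14=\gamma/8$. Its nominal weight then exceeds $4K(1+\theta)-1$. Since $K\theta\ge1$, this is larger than $(1+\varepsilon)D+1/8$. Its reliability at $(1+\varepsilon)D$ is therefore at most $1-\gamma/8+\varepsilon<1-2\varepsilon$.

**Lower Tail.** Suppose $\mathrm{low}(\eta)>\theta$ for all $\eta>0$. Choose $F$ with $F^{-1}(\theta)<1/(32K)$. With probability $1-\theta$, independently of the other draws, make all units high. Otherwise, a unit $(i,a,\sigma)$ is high exactly when $i=i^*$ and $\sigma_a=+$, regardless of $\sigma$.

Now $1-\pi=\theta(1-\frac1{4K})<\theta$, so $g<1/(32K)$. Set $D=1/4$. The nominal weight of a path is below $1/8$ if all its units are low, and is at least $1$ otherwise. If the path has $b$ broken incidences, all its units are low with probability
$$\theta\left[\Big(1-\frac b{2K}\Big)\frac12+\frac b{2K}\cdot\frac14\right]=\frac\theta2-\frac{\theta b}{8K}.$$
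A perfect path thus has reliability at least $\theta/2-\varepsilon$ at $D$. A bad path has reliability at most $\theta/2-\theta\gamma/8+\varepsilon=\theta/2-3\varepsilon$ at $(1+\varepsilon)D$.

In both cases, an $\varepsilon$-solution is not bad.

It remains to check that $F$ and $m$ are computable from $K$. The quantity $\mathbb E(X-B)_+=1-\mathbb E\min(X,B)$ can be approximated by Riemann sums of a bounded monotone function. Hence we can find $F$ by searching the enumeration for the required strict inequality. We can also find a truncation level above which $F$ has as little expectation as we wish. Chebyshev's inequality for the truncated weights and Markov's inequality for the remainder then give $m$.

A polynomial-time algorithm for $\varepsilon$-solutions would therefore solve the problem in Fact 1 in time $f(K)M^{O(1)}$, a contradiction. ∎

**Theorem 2.** *Assume rETH, and fix $p\in(1/2,1)$ and $c\in(0,2)$. In the log-concave model, no algorithm approximates MQP within $1+\varepsilon$ in time $f(1/\varepsilon)L^{O((1/\varepsilon)^{2-c})}$, for any computable $f$.*

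*Proof.* Let the variables $U_{i,a}$ be independent and uniform on $[-1,1]$. Make each unit $(i,a,\pm)$ a single link of weight $1\pm U_{i,a}$. The weight vector is an affine image of a uniform point in a cube, so it is log-concave.

A perfect path has constant weight $4K$. A path with $b>0$ broken incidences has weight $4K$ plus a sum of $2b$ independent uniform variables on $[-1,1]$. This sum is symmetric and log-concave, with variance $2b/3$. A log-concave density is at most the reciprocal of its standard deviation [6, Lemma 5.5]. Hence the $p$-quantile of the path is at least
$$4K+(p-\tfrac12)\sqrt{2b/3}.$$

For $\varepsilon\le\frac15(p-\frac12)\sqrt{\gamma/K}$, a $(1+\varepsilon)$-approximate path is therefore not bad. Taking $\varepsilon=\Theta(K^{-1/2})$, the assumed algorithm runs in time $f'(K)M^{O(K^{1-c/2})}$ for a computable $f'$. This contradicts Fact 1. ∎

### B. An Algorithm that Nearly Dominates Every Path

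Suppose an unknown good path is split into a constant number of pieces. Its random weight can be approximated by using one suitably scaled link from each piece. We enumerate these links and the endpoints of the pieces. We then route each piece so as to avoid the scenarios in which the earlier pieces have run late.

We first work with $n$ equally likely scenarios. Each link has a vector $Z(l)\in\mathbb R^n$ with entries in $[0,Bw(l)]$. Operations on vectors are coordinatewise. The algorithm has integer parameters $q\ge2$ and $k\ge1$, and uses the following notation.

- $\langle x\rangle$ is the average of the entries of $x$, and $\|x\|=\langle|x|^q\rangle^{1/q}$.
- A *scale* is a number $\ell=2^iw(l)/k$, where $l\in\mathcal L$ and $0\le i\le\lceil\log_2N\rceil$.
- A *target* at scale $\ell$ is the zero vector or one of the vectors $\ell Z(l)/w(l)$.
- A *plan* consists of a scale and at most $2k$ steps. Each step is either a link, or a pair $(v,T)$ of a node and a target.
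- For link costs $c\ge0$, $\mathrm{Segment}(u,v,c,\ell)$ returns a $u$–$v$ path $\phi$ with $w(\phi)\le2\ell$, such that $c(\phi)\le c(\phi')$ for every $u$–$v$ path $\phi'$ with $w(\phi')\le\ell$. It may fail only if there is no such $\phi'$.

To implement Segment, give each link the integer length $\lfloor Nw(l)/\ell\rfloor$. Run Dijkstra's algorithm on pairs (node, accumulated length) to find a cheapest walk of integer length at most $N$, and delete its cycles. Every path with $w(\phi')\le\ell$ is a candidate. The result has fewer than $N$ links, so $w(\phi)\le(N+N)\ell/N=2\ell$.

**Algorithm 1:** $\mathrm{PathList}(G,s,t,w,Z,q,k)$

1. $\Psi\leftarrow\emptyset$.
2. **For each** plan, with scale $\ell$:
   1. Set $u\leftarrow s$ and $R\leftarrow0\in\mathbb R^n$, and start an empty walk.
   2. **For each** step, abandoning the plan if the step cannot be executed:
      - **If** the step is a link from $u$ to a node $v$, append it and set $u\leftarrow v$.
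      - **If** the step is $(v,T)$, set $c(l)\leftarrow\langle R_+^{\,q-1}Z(l)\rangle$ for all $l$. Append $\phi\leftarrow\mathrm{Segment}(u,v,c,\ell)$. Set $R\leftarrow R+Z(\phi)-T$ and $u\leftarrow v$.
   3. **If** $u=t$, delete the cycles of the walk and add the resulting path to $\Psi$.
3. **Return** $\Psi$.

There are $O(L\log N)$ scales and $O(NL)$ choices for each step. Each plan is executed in polynomial time. The total running time is therefore $L^{O(k)}\mathrm{poly}(n,q)$.

**Lemma 2.** *For every $s$–$t$ path $\psi^*$, the list $\Psi$ contains a path $\psi$ with*
$$w(\psi)\le9w(\psi^*)\qquad\text{and}\qquad\big\|(Z(\psi)-Z(\psi^*))_+\big\|\le9B\sqrt{q/k}\;w(\psi^*).$$

*Proof.* Let $\Lambda=w(\psi^*)$. The largest link mean on $\psi^*$ lies in $[\Lambda/N,\Lambda]$, so some scale satisfies $\Lambda/k\le\ell\le2\Lambda/k$.

Split $\psi^*$ into pieces, starting at $s$. If the next link has mean above $\ell$, it forms a *long* piece by itself. Otherwise the next piece is the longest subpath of mean at most $\ell$, and is called *short*. Any two consecutive pieces have total mean above $\ell$. Since $\Lambda\le k\ell$, there are fewer than $2k$ pieces.

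We define a random plan with one step per piece. For a long piece, the step is its link. For the $j$-th short piece $\phi_j^*$, the step is $(v_j,T_j)$, where $v_j$ is the last node of the piece. The targets are drawn independently. For each $l\in\phi_j^*$, we take $T_j=\ell Z(l)/w(l)$ with probability $w(l)/\ell$. With the remaining probability, $T_j=0$. Writing $\mathbf E$ for expectation over the plan, we have
$$\mathbf E\,T_j=Z(\phi_j^*).\tag{3.1}$$

Every such plan can be executed, because $\phi_j^*$ is a candidate in its call to Segment. Let $\phi_j$ be the returned path, and let $\psi$ be the final path. Then
$$w(\psi)\le\Lambda+2k\cdot2\ell\le9\Lambda .$$
Put
$$R_j=\sum_{i\le j}\big(Z(\phi_i)-T_i\big),\qquad R'_j=\sum_{i\le j}\big(T_i-Z(\phi_i^*)\big),$$
and let $R$ and $R'$ be their final values. Long pieces are copied, and deleting cycles cannot increase any coordinate. Hence $Z(\psi)-Z(\psi^*)\le R+R'$, which implies
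$$\big\|(Z(\psi)-Z(\psi^*))_+\big\|\le\|R_+\|+\|R'\|.\tag{3.2}$$

We use the standard smoothness inequality for $q\ge2$ (see [7]):
$$\|x+y\|^2\le\|x\|^2+2\|x\|^{2-q}\big\langle|x|^{q-2}xy\big\rangle+(q-1)\|y\|^2,\tag{3.3}$$
where the middle term is zero if $x=0$.

Condition on $T_1,\dots,T_{j-1}$. This fixes $R_{j-1}$, the costs $c$ and the path $\phi_j$, because Segment does not look at $T_j$. Apply (3.3) with $x=(R_{j-1})_+$ and $y=Z(\phi_j)-T_j$. Coordinatewise, $(R_j)_+\le|x+y|$ and $|y|\le2B\ell$. By (3.1) and the guarantee of Segment, the conditional expectation of $\langle x^{q-1}y\rangle$ equals
$$c(\phi_j)-c(\phi_j^*)\le0 .$$
Summing over the short pieces gives $\mathbf E\|R_+\|^2\le2kq(2B\ell)^2$.

Next apply (3.3) with $x=R'_{j-1}$ and $y=T_j-Z(\phi_j^*)$. Here $|y|\le B\ell$, and the middle term has conditional expectation zero. Hence $\mathbf E\|R'\|^2\le2kq(B\ell)^2$.

By the Cauchy–Schwarz inequality, the right side of (3.2) has expectation at most
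$$3B\ell\sqrt{2kq}\le9B\sqrt{q/k}\,\Lambda .$$
Some plan attains this bound, and the algorithm tries every plan. ∎

We now pass from scenarios to the true distribution.

**Theorem 3.** *Let $\tau,\beta\in(0,1/2]$ and $B\ge1$. Suppose that every link satisfies*
$$\mathbb E\big(W(l)-Bw(l)\big)_+\le\tau\beta\,w(l)/54 .$$
*Whatever the dependence between the links, one can compute in time $L^{O(B^2\tau^{-2}\log(1/\beta))}$ a list $\Psi$ of $s$–$t$ paths that, with probability at least $9/10$, has the following property. For every $s$–$t$ path $\psi^*$, some $\psi\in\Psi$ satisfies*
$$\Pr\big[W(\psi)>W(\psi^*)+\tau\,w(\psi^*)\big]\le\beta .$$

*Proof.* Let $W'(l)=\min(W(l),Bw(l))$. Run Algorithm 1 on $n=\lceil20L/\beta^2\rceil$ samples of $W'$, with
$$q=\lceil\log_2(3/\beta)\rceil,\qquad k=\lceil(36B/\tau)^2q\rceil .$$
This gives the stated running time.

For an ordered pair of paths, consider the event
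$$W'(\psi)-W'(\psi^*)>\tau\,w(\psi^*)/2 .\tag{3.4}$$
There are at most $4^L$ pairs. By Hoeffding's inequality, except with probability $4^Le^{-2n\beta^2/9}<1/10$, each of these events has probability at most its sample frequency plus $\beta/3$. Assume that this holds.

Given $\psi^*$, take $\psi$ from Lemma 2. The norm in that lemma is at most $\tau w(\psi^*)/4$. Markov's inequality for $q$-th powers bounds the sample frequency of (3.4) by $2^{-q}\le\beta/3$. So (3.4) has probability at most $2\beta/3$.

Since $w(\psi)\le9w(\psi^*)$, the nonnegative variable $W(\psi)-W'(\psi)$ has mean at most $\tau\beta w(\psi^*)/6$. It therefore exceeds $\tau w(\psi^*)/2$ with probability at most $\beta/3$. Outside these two events,
$$W(\psi)\le W'(\psi^*)+\tau w(\psi^*)\le W(\psi^*)+\tau w(\psi^*).\qquad∎$$

The list does not depend on a deadline, and the two paths are compared on the same outcome.

### C. Most Reliable Path under Tame Marginals

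**Theorem 4.** *If $\mathcal F$ is tame, then MRP has an approximation scheme on $\mathcal F$-networks.*

*Proof.* Fix $\varepsilon\le1/2$, and choose $\eta\in(0,1)$ with $\mathrm{low}(\eta)\le\varepsilon/2$. Apply Theorem 3 with $\tau=\varepsilon\eta/2$ and $\beta=\varepsilon/2$. Tameness supplies a suitable $B$ that depends only on $\mathcal F$ and $\varepsilon$, so the running time is polynomial.

Draw $O(L/\varepsilon^2)$ fresh samples. By Hoeffding's inequality, with probability at least $9/10$ they estimate $\mathrm{rel}(\psi,(1+\varepsilon)D)$ within $\varepsilon/4$ for all of the at most $2^L$ paths. Return the listed path with the largest estimate.

Let $\psi^*$ be optimal and let $\Lambda=w(\psi^*)$. If $\mathrm{rel}(\psi^*,D)\le\varepsilon$, every path is an $\varepsilon$-solution, so assume otherwise.

Call a link *light* in an outcome if $W(l)\le\eta w(l)$. The sum of $w(l)$ over the light links of $\psi^*$ has expectation at most $\varepsilon\Lambda/2$. With probability at least $1-\varepsilon$ this sum is below $\Lambda/2$, and then $W(\psi^*)>\eta\Lambda/2$. As $\mathrm{rel}(\psi^*,D)>\varepsilon$, it follows that $D>\eta\Lambda/2$.

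Consequently $\tau\Lambda\le\varepsilon D$. By Theorem 3, some listed path has reliability at least $\mathrm{rel}(\psi^*,D)-\varepsilon/2$ at the deadline $(1+\varepsilon)D$. Selecting by estimates loses at most another $\varepsilon/2$. ∎

Theorems 1 and 4 together give the classification.

**Corollary 1.** *Assume rETH, and let $\mathcal F$ be effective. Then MRP has an approximation scheme on $\mathcal F$-networks if and only if $\mathcal F$ is tame.*

### D. Minimum Quantile Path under the Log-Concave Model

By Lemma 1(b), Theorem 4 covers log-concave marginals with any dependence. If the joint distribution is log-concave, no reliability has to be given up.

**Theorem 5.** *Let $p\in[1/2,1)$, $\varepsilon\in(0,1/2]$ and $\lambda=\log_2\frac1{\varepsilon(1-p)}$. In the log-concave model, MQP can be approximated within $1+\varepsilon$ in time $L^{O(\lambda^3/\varepsilon^2)}$.*

*Proof.* Let $\psi^*$ be optimal, with value $opt$, and put $\beta=\varepsilon(1-p)/8$. Lemma 1(c) gives $w(\psi^*)\le2\,opt$. Lemma 1(a) and the inequality $2^{-\varepsilon/2}\le1-\varepsilon/4$ give
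$$\Pr[W(\psi^*)>(1+\varepsilon/2)\,opt]\le(1-p)^{1+\varepsilon/2}\le1-p-2\beta .$$

Apply Theorem 3 with this $\beta$ and $\tau=\varepsilon/4$. By Lemma 1(b), $B=O(\lambda)$ suffices, which gives the stated running time. Since $\tau w(\psi^*)\le\varepsilon\,opt/2$, some listed path satisfies
$$\mathrm{rel}(\psi,(1+\varepsilon)\,opt)\ge p+\beta .\tag{3.5}$$

Draw $O(L/\beta^2)$ fresh samples. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $9/10$ the empirical CDF of every path is uniformly within $\beta/2$ of its true CDF.

Return the listed path whose empirical $(p+\beta/2)$-quantile is smallest, and call this quantile $\hat D$. By (3.5), $\hat D\le(1+\varepsilon)\,opt$. The returned path has true reliability at least $p$ at $\hat D$, so its $p$-quantile is at most $\hat D$. ∎

For fixed $p>1/2$, the exponent is $O(\varepsilon^{-2}\log^3(1/\varepsilon))$, which nearly matches Theorem 2. For fixed $\varepsilon$, the running time is quasi-polynomial even when $1-p$ is inverse polynomial in $L$.

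## IV. Reliable Cuts in Correlated Networks

### A. Most Reliable Cut under the General Model

**Definition 4.** A *cut* $C$ is the set of links leaving a node set that contains $s$ but not $t$. The *Most Reliable Cut* (MRC) problem is to maximize $\mathrm{rel}(C,D)$, with $\varepsilon$-solutions as in Definition 2. The *Minimum Quantile Cut* (MQC) problem is to minimize $Q_p(W(C))$.

We reduce from the following problem, which we call *$\delta$-Separation*. Fix a rational $\delta\in(0,1/4)$ and put $r=\lceil2/\delta\rceil$. The input is an undirected graph $H$ with positive edge weights, and a positive probability measure $\mu$ on its vertex set $V$. Write $\partial(A)$ for the weight of the edges between $A$ and $V\setminus A$. The task is to distinguish two cases.

- **Yes:** There are sets $V=A_0\supseteq A_1\supseteq\dots\supseteq A_r=\emptyset$ with $\mu(A_{i-1}\setminus A_i)\le\delta$ for all $i$, and $\sum_i\partial(A_i)\le\delta$.
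- **No:** Every set $A$ with $\delta\le\mu(A)\le1-\delta$ has $\partial(A)\ge1$.

**Fact 2.** *For every fixed $\delta$, the $\delta$-Separation problem is NP-hard.*

This restates a result of Bonnet [8, Proposition 6 and proof of Theorem 1], which builds on the hardness of Uniform Sparsest Cut [9]. That result gives absolute constants $c_1,c_2>0$ and, for every fixed integer $J$, a polynomial-time reduction from 3SAT. The reduction outputs a number $z>0$ and a graph on at least $J$ vertices, with $\mu$ uniform, such that:

- if the formula is satisfiable, some vertex order has at most $c_1z$ edges leaving each prefix;
- otherwise, every set $A$ has at least $c_2Jz\,\mu(A)(1-\mu(A))$ edges leaving it.

To obtain Fact 2, give each edge weight $\delta/(rc_1z)$, take evenly spaced prefixes as the sets $A_i$, and choose $J$ large in terms of $\delta$.

References [8] and [9] are recent preprints. Independently of them, Fact 2 follows from the Small-Set Expansion Hypothesis by [10, Theorem 3.5 and Remark 3.4]. For arbitrarily small $\xi>0$, the Yes case there has a partition into $r$ parts of measure $1/r$, each with boundary at most $2\xi/r$. In the No case, every set of measure in $[\delta,1-\delta]$ has boundary $\Omega_\delta(\sqrt\xi)$. Rescaling the edge weights gives $\delta$-Separation.

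**Lemma 3.** *Let $F$ be a shape, and let $Y_0,\dots,Y_r$ be independent with distribution $F$. From an instance of $\delta$-Separation, one can build in polynomial time a network in which every link weight is a positive multiple of some $Y_i$. Write $W(C)=\sum_{i=0}^ra_i(C)Y_i$, and call $C$ concentrated if some $a_i(C)\ge1-2\delta$.*

*(a) In the No case, every cut is concentrated.*

*(b) In the Yes case, some cut satisfies $\mathbb E|W(C)-1|\le e_F(\delta)$, where $e_F(\delta)$ depends only on $F$ and $\delta$ and tends to zero with $\delta$.*

*Proof.* Create a node $(x,i)$ for each $x\in V$ and $1\le i<r$. Let $(x,0)$ denote $s$ and let $(x,r)$ denote $t$. Add the following links.

1. For $x\in V$ and $1\le i\le r$, add a link from $(x,i-1)$ to $(x,i)$ of weight $\mu(x)Y_i$.
2. For each edge $xy$ of $H$, of weight $\omega$, and each $1\le i<r$, add links in both directions between $(x,i)$ and $(y,i)$, each of weight $\omega Y_0$.

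A cut corresponds to sets $A_0=V,A_1,\dots,A_{r-1},A_r=\emptyset$, where $x\in A_i$ means that $(x,i)$ is on the source side. These sets need not be nested. The coefficients are
$$a_0=\sum_i\partial(A_i),\qquad a_i=\mu(A_{i-1}\setminus A_i)\quad(1\le i\le r).$$

For (a), if $a_0\ge1$ the cut is concentrated. Otherwise every $\mu(A_i)$ is below $\delta$ or above $1-\delta$. At the first index with $\mu(A_i)<\delta$, we have $a_i>1-2\delta$.

For (b), use the sets from the Yes case. All coefficients are at most $\delta$, and $a_1+\dots+a_r=1$. For $i\ge1$, split $Y_i$ into $\min(Y_i,B)$ and $(Y_i-B)_+$. The weighted sum of the truncated parts has variance at most $B^2\sum_{i\ge1}a_i^2\le B^2\delta$. Hence
$$\mathbb E|W(C)-1|\le\delta+B\sqrt\delta+2\,\mathbb E(Y_1-B)_+ .$$
With $B=\delta^{-1/4}$, the right side tends to zero with $\delta$. ∎

Whether a given cut is concentrated can be checked in polynomial time. So any algorithm that returns a non-concentrated cut in the Yes case decides $\delta$-Separation.

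**Theorem 6.** *Assume Fact 2 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every effective non-constant shape $F$, there is an $\varepsilon>0$ for which no polynomial-time algorithm finds an $\varepsilon$-solution of MRC on $\{F\}$-networks.*

*Proof.* Since $F$ is non-constant with mean one, we can choose $\varepsilon>0$ with $\Pr[Y_1>(1+\varepsilon)^3]>2\varepsilon$. Set $D=1+\varepsilon$. Choose $\delta$ so small that $e_F(\delta)\le\varepsilon^2$ and $(1-2\delta)(1+\varepsilon)\ge1$.

In the Yes case, Lemma 3(b) and Markov's inequality give a cut of reliability at least $1-\varepsilon$ at $D$. A concentrated cut has $W(C)\ge(1-2\delta)Y_i$ for some $i$, so its reliability at $(1+\varepsilon)D$ is below $1-2\varepsilon$. Hence an $\varepsilon$-solution is not concentrated. ∎

### B. Minimum Quantile Cut under the Log-Concave Model

Let $\rho_p$ be the supremum of $Q_p(Y)$ over all nonnegative log-concave $Y$ with mean one. The exponential distribution and Lemma 1(c) show that
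$$\ln\frac1{1-p}\le\rho_p\le\frac1p\ln\frac1{1-p}.$$
For example, $4.60<\rho_{0.99}<4.66$.

**Theorem 7.** *Fix $p\in(1-1/e,1)$. In the log-concave model, a conventional min-cut for the mean weights approximates MQC within $\rho_p$. Assuming Fact 2 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves a constant ratio $\rho<\rho_p$.*

*Proof.* Let $C_0$ minimize $w(C)$, and let $C^*$ be optimal for MQC. By the definition of $\rho_p$ and Lemma 1(c),
$$Q_p(W(C_0))\le\rho_p\,w(C_0)\le\rho_p\,w(C^*)\le\rho_p\,Q_p(W(C^*)).$$

For the lower bound, choose a log-concave shape $F$ whose $p$-quantile $\rho'$ exceeds $\rho$. We may take $F$ to be efficiently samplable. To do so, restrict its density to a large compact interval, approximate the log-density by a concave piecewise linear function with rational data, and rescale to mean one. These changes can be made to move the quantile arbitrarily little.

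The weights in Lemma 3 are a linear image of $(Y_0,\dots,Y_r)$, so they are jointly log-concave. In the Yes case, Markov's inequality gives
$$opt\le1+e_F(\delta)/(1-p).$$
Every concentrated cut has $p$-quantile at least $(1-2\delta)\rho'$. For small enough $\delta$, this exceeds $\rho\cdot opt$. Hence a $\rho$-approximate cut is not concentrated. ∎

## V. Related Work

### A. Routing with Independent Link Weights

Probabilistic shortest paths go back to Frank [2]. Guérin and Orda [11] and Lorenz and Orda [12] studied them for Quality of Service routing. For independent Gaussian weights and risk-averse objectives, Nikolova et al. [13] gave a quasi-polynomial exact algorithm, and Nikolova [14] gave fully polynomial approximation schemes.

Li and Deshpande [15] and Li and Yuan [3] treated general independent distributions. The scheme in [3] needs no tameness condition. Thus the hardness in Theorem 1 is caused by dependence, and Corollary 1 identifies the marginals for which dependence has this effect.

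### B. Routing with Correlated or Vector Weights

Correlated reliable routing is commonly handled by relaxations and search, for instance by Lagrangian methods [16]. Approximation schemes exist for suitable nonlinear functions of a constant number of additive criteria [17]. We know of no earlier scheme for MRP or MQP that allows unrestricted dependence. The price of correlations [18] addresses a different question, in which the joint distribution is chosen adversarially subject to given marginals.

Scenario weights can also be viewed as vector costs. For unrestricted nonnegative vectors, min-max and $\ell_q$ objectives have polylogarithmic approximations in quasi-polynomial time [19], [20], and nearly matching hardness results [21], [22]. Lemma 2 obtains an arbitrarily small error by bounding each coordinate of a link relative to its mean.

Several of our tools are borrowed. Building a path from subpaths between intermediate nodes appears in [19], [20]. The random targets are an instance of Maurey's sampling argument [23], whose algorithmic use by enumeration was developed by Barman [24]. Steering against the accumulated positive error follows Blackwell's approachability strategy [25]. Segment uses the usual rounding for restricted shortest paths [26]. The complementary high states in Theorem 1 follow the partition systems used for set cover hardness [27].

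### C. Cuts with Non-Additive Weights

Papadimitriou and Yannakakis [28] ruled out a fully polynomial scheme for the two-objective $s$–$t$ min-cut problem, unless P = NP. Jegelka and Bilmes [29] proved polynomial lower bounds on the approximation ratio for submodular link costs given by an oracle. Theorem 7 concerns a much milder model, in which a constant ratio is achievable. The underlying hardness of separation is due to [8]–[10]. Our contribution there is the layered reduction and the resulting exact threshold.

## VI. Conclusion

Under rETH, an effective class of marginals admits an approximation scheme for the most reliable path under arbitrary dependence exactly when it is tame. For jointly log-concave weights and fixed reliability above $1/2$, we have also determined the exponent of the running time for the minimum quantile path, up to lower-order factors. The exponents are large, so these algorithms settle the complexity of the problems and are not intended as routing protocols.

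Paths and cuts, which are both inapproximable in the deterministic model of [1], separate in the log-concave model. At $99\%$ reliability, the best path can be approximated arbitrarily well. Under the assumptions of Theorem 7, the best cut cannot be approximated within a factor of $4.6$. We have not addressed the variant in which every link must meet its own budget.
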